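\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Ls}{\mathbb L}
\newcommand{\norme}[1]{\left\lVert #1\right\rVert}

\title{Optimal average posterior risk of convexly constrained Gaussian processes over bounded classes, up to logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a Gaussian process prior can gain from being conditioned on a convex set. We consider logistic classification and density estimation with a truncated exponential link, with the $L^2$ loss on the latent function. For every uniformly bounded class of continuous functions, we compute the smallest worst-case posterior risk, averaged over the sample sizes up to $n$, within a power of $\log n$. The prior may depend on $n$, on the class and on the law of the covariates. The answer is the same for constrained Gaussian priors and for all log-concave priors, and it is expressed through the entropy of the class modulo subspaces. We also show that on every bounded convex class with entropy $O(\delta^{-a})$, $a<1$, some constrained Gaussian posterior contracts at the rate $n^{-1/(2+a)}$, and that the threshold $a=1$ cannot be raised. For functions of $t<d$ linear forms in $d$ variables, with smoothness between $1$ and $(d+t)/2$, convex constraints reduce the effective dimension from $d$ to exactly $(d+t)/2$, whereas a second layer reduces it to $t$.
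\end{abstract}

\section{Introduction}

The contraction of Gaussian process posteriors is well understood since the work of van der Vaart and van Zanten \cite{VZ}; see also \cite{Cas,GV}. These priors are optimal on H\"older and Sobolev balls. In regression, they are known to be polynomially suboptimal on spatially inhomogeneous Besov balls \cite{AW} and on some classes of compositions \cite{GRS}. The latter fact is a main theoretical argument for deep Gaussian processes, which attain nearly minimax rates on such classes \cite{FS,CR}.

Bachoc and Lagnoux \cite{BL} study deep Gaussian processes in density estimation and classification. They condition the layers on bounds for their values and derivatives, and they ask for rates that a single Gaussian process cannot attain. Their prior departs from a Gaussian one in two ways: it is a composition, and its layers are conditioned on convex sets. The conditioning is mainly a technical device in \cite{BL}. However, it destroys the linearity on which the lower bounds of \cite{AW,GRS} rest. To know what is due to depth, one must therefore know what convex constraints can do without it. This is the question addressed here.

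A Gaussian law conditioned on a convex set is log-concave, and the closest earlier results concern particular log-concave priors. Rescaled Laplace wavelet priors are minimax on Besov balls $B^s_{1,1}$ with $s>d$, in white noise for $d=1$ \cite{ADH} and in density estimation \cite{Gio}. For sparse vectors, the independent Laplace prior is suboptimal \cite{CSV}. These results use a basis in which the prior is a product and the class has a simple description. We are not aware of a description of what log-concave priors can achieve on a general class.

We give such a description. Let $H_k(\delta)$ be the smallest $\delta$-entropy of the class modulo a subspace of dimension at most $k$, and let
\[
D(\varepsilon)=1\vee\sup_{k\geqslant1,\ \delta\geqslant\varepsilon}
\min\Big\{k,\ \frac{\delta}{\varepsilon}\sqrt{kH_k(\delta)}\Big\}.
\]
For arbitrary priors, the best rate is classically given by the equation $H_0(\varepsilon)\approx n\varepsilon^2$ \cite{YB}. Theorem \ref{th:main} shows that for log-concave priors the equation is $D(\varepsilon)\approx n\varepsilon^2$, and that a constrained Gaussian process attains its solution. This holds, up to logarithms, for every uniformly bounded class, without any assumption of convexity, symmetry or regular decay of the entropy. The upper bound holds at sample size $n$. The matching lower bound is for the $L^2$ posterior risk averaged over the sample sizes up to $n$. A localized lower bound holds at the single sample size $n$.

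Two further results describe the power of constraints. First, one constrained layer attains the entropy rate, with no logarithmic loss, on every bounded convex class with entropy exponent below one (Theorem \ref{th:convex}). The condition $s>d$ above is thus an instance of a general threshold. Second, constraints do not replace depth. On multi-index classes we compute the best log-concave exponent, which lies strictly between the Gaussian barrier and the exponent attained by two layers (Theorem \ref{th:index}).

The proofs rely on the solution of the slicing problem \cite{KL} and on a comparison between log-concave and Gaussian vectors \cite{EL,Kla}. They relate the small ball probabilities of log-concave measures to entropy, as \cite{KuLi} does for Gaussian measures. The optimal prior is built by repeatedly halving the dimension, in the spirit of \cite{MP}, together with a classical dilation argument (see, e.g., \cite{BK}). The lower bound uses a covering estimate related to the generalized dual Sudakov problem of \cite{MMP}, which we prove in full. The passage between prior mass and posterior risk follows standard arguments \cite{Cas,GV}.

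Section \ref{sec:setting} introduces the models, the priors and the function $D$. The general results are stated in Section \ref{sec:main} and are applied to two classes in Section \ref{sec:examples}. Appendix \ref{app:inter} collects the intermediate results, and Appendix \ref{app:proofs} contains the proofs.

\section{Setting and preliminary notation}\label{sec:setting}

\subsection{Models and risks}

Let $Q$ be a probability measure with support $[-1,1]^d$, and let $\norme{\cdot}$ be the norm of $L^2(Q)$. We observe an i.i.d.\ sample from a density $p_w$, indexed by a function $w$ in a Hilbert space $\Ls$, in one of two models.

\begin{itemize}
\item \emph{Density estimation.} Here $\Ls=\{w\in L^2(Q);\int w\,dQ=0\}$ and the density with respect to $Q$ is $p_w=e^{\tau(w)}/\int e^{\tau(w)}dQ$. The fixed function $\tau$ is bounded, is $1$-Lipschitz, and equals the identity on $[-\kappa,\kappa]$ for some $\kappa\geqslant1$. For $\norme w_\infty\leqslant\kappa$, this is the exponential model of \cite{BL,VZ}.
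\item \emph{Classification.} Here $\Ls=L^2(Q)$ and $p_w$ is the density of a covariate with law $Q$ together with a binary label, whose log-odds at the covariate $u$ is $w(u)$. We fix any $\kappa\geqslant1$.
\end{itemize}

Let $\mathcal C$ be the space of continuous functions in $\Ls$. We write $B$ for the closed unit ball of $\Ls$ and $B(f,r)=f+rB$. The letters $C,c$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $\tau$ and $\kappa$.

Let $h$ be the Hellinger distance, $K(p,q)=\int p\log(p/q)$ and $V(p,q)=\int p\log^2(p/q)$. In both models,
\begin{align}
h^2(p_w,p_{w'})+K(p_w,p_{w'})+V(p_w,p_{w'})&\leqslant C\norme{w-w'}^2 &&\text{for all } w,w'\in\Ls,\label{eq:M1}\\
\norme{w-w'}&\leqslant Ch(p_w,p_{w'})&&\text{if }\norme w_\infty,\norme{w'}_\infty\leqslant\kappa.\label{eq:M2}
\end{align}
Indeed, in density estimation the densities are bounded above and below, so the three discrepancies are comparable to $\int\log^2(p_w/p_{w'})dQ$. The logarithm equals $\tau(w)-\tau(w')$ plus a constant of size at most $C\norme{w-w'}$. In classification, the log-likelihood has bounded first and second derivatives in $w(u)$, and the derivative of the logistic function is bounded below on $[-\kappa,\kappa]$.

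For a prior $\Pi$ on $\mathcal C$, let $\Pi_i$ be the posterior after $i$ observations, with $\Pi_0=\Pi$. The posterior risk at a true function $f$ and its average are defined by
\[
r_i(\Pi,f)^2=\E_f\int\norme{w-f}^2d\Pi_i(w),\qquad
\bar r_n(\Pi,f)^2=\frac1n\sum_{i=0}^{n-1}r_i(\Pi,f)^2 .
\]
By \eqref{eq:M1} and Markov's inequality, an upper bound on $r_n$ is also a Hellinger contraction rate. For priors that satisfy the value constraint $\norme w_\infty\leqslant\kappa$, \eqref{eq:M2} transfers our lower bounds to the Hellinger distance as well.

A \emph{bounded class} is a nonempty set $\F\subset\mathcal C$ whose elements satisfy $\norme f_\infty\leqslant1$. We write $r_n(\Pi,\F)$ and $\bar r_n(\Pi,\F)$ for the suprema over $f\in\F$.

\subsection{Gaussian priors with convex constraints}

A \emph{constrained Gaussian prior} is the law of a centered Gaussian process in $\mathcal C$, conditioned on a closed symmetric convex set of positive probability. The value and derivative constraints of \cite{BL} are examples of symmetric convex constraints.

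A probability measure $\mu$ is \emph{log-concave} if $\mu(\lambda A+(1-\lambda)A')\geqslant\mu(A)^\lambda\mu(A')^{1-\lambda}$ for all compact sets $A,A'$ and all $\lambda\in(0,1)$. Gaussian measures are log-concave, and the property is preserved by products, continuous affine maps and conditioning on convex sets \cite{Bor}. Hence log-concave priors include Gaussian processes conditioned to be bounded, Lipschitz, monotone or convex, as well as the priors of \cite{ADH}.

\subsection{A complexity function for constrained priors}

For $\F\subset B$, an integer $k\geqslant0$ and $\delta>0$, let
\[
H_k(\F,\delta)=\log\min\big\{|T|;\ \F\subset E+T+\delta B\big\}\in[0,\infty],
\]
where the minimum is over the finite sets $T\subset\Ls$ and the subspaces $E\subset\Ls$ of dimension at most $k$. Thus $H_0$ is the metric entropy, and $H_k(\F,\delta)=0$ means that $\F$ lies within $\delta$ of an affine space of dimension $k$. We set
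\begin{gather*}
D_\F(\varepsilon)=1\vee\sup_{k\geqslant1,\ \delta\geqslant\varepsilon}\min\Big\{k,\ \frac\delta\varepsilon\sqrt{kH_k(\F,\delta)}\Big\},\\
\rho_n(\F)=\inf\{\varepsilon>0;\ D_\F(\varepsilon)\leqslant n\varepsilon^2\}.
\end{gather*}
The function $D_\F$ is nonincreasing and $D_\F(1)=1$, so that $n^{-1/2}\leqslant\rho_n(\F)\leqslant1$.

The definition can be read as follows. Consider a component of the class with amplitude $\delta$ and entropy $s$, spread over $k$ dimensions. An arbitrary prior can charge it at a logarithmic cost of about $s$. At resolution $\varepsilon$, a log-concave prior pays the smaller of $k$ and $(\delta/\varepsilon)\sqrt{ks}$.

\section{Posterior contraction in density estimation and classification}\label{sec:main}

The results below hold in both models, for $n\geqslant3$. The priors that we construct have finite rank and depend on $n$, $\F$ and $Q$. The lower bounds allow the same dependence.

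\begin{theorem}\label{th:main}
There is a factor $L_n=C(\log n)^{c_1}$, with $c_1$ an absolute constant, such that the following holds for every bounded class $\F$.
\begin{enumerate}
\item Some constrained Gaussian prior $\Pi$ satisfies
\[
r_n(\Pi,\F)\vee\bar r_n(\Pi,\F)\leqslant L_n\,\rho_n(\F).
\]
\item Every log-concave prior $\Pi$ satisfies
\[
\bar r_n(\Pi,\F)\vee n^{-1/2}\geqslant\rho_n(\F)/L_n .
\]
\item Let $n^{-1/2}\leqslant\varepsilon\leqslant\Delta\leqslant2$ and let $\F'\subset\F$ have diameter at most $\Delta$. If a log-concave prior satisfies $\E_f\Pi_n(B(f,\varepsilon))\geqslant1/2$ for all $f\in\F'$, then $D_{\F'}(L_n\varepsilon)\leqslant Cn\varepsilon\Delta$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 identify the best average risk, and they show that no log-concave prior improves on constrained Gaussian priors by more than logarithms. Part 3 gives the same rate at the single sample size $n$ when the complexity of $\F$ is already present in a subclass of diameter about $\rho_n$. We do not claim that $\rho_n$ is a lower bound for $r_n$ on every class.

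\begin{theorem}\label{th:convex}
Let $\F$ be a convex bounded class such that $H_0(\F,\delta)\leqslant A\delta^{-a}$ for all $\delta>0$, where $0<a<1$. Then some constrained Gaussian prior satisfies
\[
r_n(\Pi,\F)\leqslant Cn^{-1/(2+a)},
\]
where $C$ also depends on $A$ and $a$.
\end{theorem}

This is the minimax rate when the entropy is of exact order $\delta^{-a}$ \cite{YB}. Section \ref{ssec:cosine} shows that the statement fails for every $a\in(1,2)$.

For comparison, we record that unconstrained Gaussian priors are limited by linear approximation. This is the analogue, for our criterion, of the principle used in \cite{AW,GRS}.

\begin{proposition}\label{prop:gauss}
Let $\F$ be a bounded class and $\varepsilon\geqslant n^{-1/2}$. If a Gaussian prior satisfies $\bar r_n(\Pi,\F)\leqslant\varepsilon$, then $H_k(\F,C\varepsilon)=0$ for $k=\lceil Cn\varepsilon^2\log n\rceil$.
\end{proposition}

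\section{Examples of rates for specific function classes}\label{sec:examples}

In this section $Q$ is uniform. Constants and powers of $\log n$ may depend on the parameters of the class.

\subsection{Multi-index functions}

Let $1\leqslant t<d$ and $\beta\geqslant1$. Let $\mathcal M$ be the class of functions $x\mapsto g(Ax)$, where $A$ is a $t\times d$ matrix whose rows have $\ell^1$ norm at most $1/2$, and where $g$ has H\"older norm of order $\beta$ at most $1/4$ on $[-1,1]^t$. In density estimation we subtract from each function its mean. Set
\[
p=\max\Big\{\frac{d+t}{2\beta},\ \frac{2d}{2\beta+d-t}\Big\},\qquad\text{so that}\quad\frac t\beta<p<\frac d\beta .
\]

\begin{theorem}\label{th:index}
The following statements hold as $n\to\infty$, up to powers of $\log n$.
\begin{enumerate}
\item Every Gaussian prior has $\bar r_n(\Pi,\mathcal M)$ at least $n^{-\beta/(2\beta+d)}$.
\item The infimum of $\bar r_n(\Pi,\mathcal M)$ over constrained Gaussian priors, or over log-concave priors, is $n^{-1/(2+p)}$. If $\beta\leqslant(d+t)/2$, this rate equals
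\[
n^{-\beta/(2\beta+(d+t)/2)}
\]
and it is also the infimum of $r_n(\Pi,\mathcal M)$.
\item Some two-layer deep Gaussian process, depending on $n$ and constrained in values and derivatives, has $r_n(\Pi,\mathcal M)$ and $\bar r_n(\Pi,\mathcal M)$ at most $n^{-\beta/(2\beta+t)}$.
\end{enumerate}
\end{theorem}

Thus the advantage of depth sought in \cite{BL} is polynomial in $n$, even against a single layer with the best kernel and the best convex constraint.

\subsection{Absolutely convergent cosine series}\label{ssec:cosine}

Let $d=1$, $0<a<2$ and $\gamma=1/a-1/2$. The convex bounded class
\[
\mathcal A=\Big\{x\mapsto\sum_{j\geqslant1}\theta_j\cos(\pi jx);\ \sum_{j\geqslant1}j^\gamma|\theta_j|\leqslant1\Big\}
\]
satisfies $H_0(\mathcal A,\delta)\leqslant C\delta^{-a}$ by \cite{BP}. Theorem \ref{th:convex} applies to it when $a<1$.

\begin{proposition}\label{prop:cosine}
Up to a power of $\log n$, every log-concave prior has $r_n(\Pi,\mathcal A)$ at least $n^{-(2-a)/(4-a)}$. For $1<a<2$, this is polynomially slower than $n^{-1/(2+a)}$.
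\end{proposition}

\section{Conclusion}

For the average $L^2$ posterior risk on bounded classes, and up to logarithms, the function $D$ plays for log-concave priors the role that the metric entropy plays for arbitrary priors. Convex constraints suffice to reach the entropy rate on convex classes with entropy exponent below one. On multi-index classes they recover only part of the gain brought by a second layer.

Some questions remain open. We have not characterized the best risk at a single sample size for all classes, nor treated priors that do not depend on $n$. Our constraint sets come from an existence proof, and no claim is made on their computational cost. Finally, in density estimation, the general upper bounds use the truncation $\tau$.

\appendix

\section{Preliminary notation and intermediate results}\label{app:inter}

\subsection{Known facts on log-concave measures}

The constants in this subsection and the next are absolute. We write $P_E$ for the orthogonal projection onto $E$, $\norme\cdot$ for Euclidean norms, and $G$ for a standard Gaussian vector.

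\medskip\noindent\emph{(F1) Dimension one} (see \cite{BGVV}). A centered real log-concave variable $Z$ with variance $\sigma^2>0$ satisfies $\E e^{c|Z|/\sigma}\leqslant2$, $\sigma\leqslant C\,\E|Z|$ and $\P(Z\geqslant0)\geqslant1/e$.

\medskip\noindent\emph{(F2) Slicing} (\cite{KL}; see \cite{BGVV} for the passage from bodies to densities). A log-concave density on $\R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$.

\medskip
We use the following consequence. Let $X$ be log-concave in a Hilbert space, with covariance eigenvalues $\lambda_1\geqslant\lambda_2\geqslant\dots$, and let $E_k$ be spanned by $k$ leading eigenvectors. Suppose that $P_{E_k}X$ belongs, with probability at least $e^{-k}$, to a set whose volume is at most that of a $k$-dimensional ball of radius $v$. Then
\begin{equation}\label{eq:eigen}
\lambda_k\leqslant Cv^2/k .
\end{equation}
Indeed, if $\lambda_k>0$, (F2) gives $e^{-k}\leqslant(Cv/\sqrt k)^k\lambda_k^{-k/2}$.

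\medskip\noindent\emph{(F3) Comparison with a Gaussian vector.} If $X$ is centered and log-concave in $\R^N$, with covariance at most the identity, then every seminorm satisfies
\[
\E\norme X_*\leqslant C\log^2(eN)\,\E\norme G_* .
\]
For isotropic $X$, the main result of \cite{EL} gives this inequality with the factor $C(\log(eN)\sum_{k\leqslant N}\sigma_k^2/k)^{1/2}$. Here $\sigma_k^2$ is the largest variance of the norm of an isotropic log-concave vector in $\R^k$, and $\sigma_k^2\leqslant C\log(ek)$ by \cite{Kla}. The general case follows because $\E\|\Sigma^{1/2}G\|_*\leqslant\E\norme G_*$ when $\Sigma\leqslant I$.

\medskip\noindent\emph{(F4) Urysohn's inequality} (see \cite{BGVV}). For a finite-dimensional compact convex set $S$, let $v_k(S)$ be the supremum, over $k$-dimensional subspaces $E$, of the radius of the ball of $E$ having the same volume as $P_ES$. Let $\omega(S)=\E\sup_{x\in S}\langle G,x\rangle$. Then $v_k(S)\leqslant C\omega(S)/\sqrt k$.

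\subsection{The best prior mass of a log-concave measure}

We say that a measure $\mu$ \emph{$(\varepsilon,M)$-covers} a set $\F$ if $\mu(B(f,\varepsilon))\geqslant e^{-M}$ for all $f\in\F$. We call $\mu$ \emph{elementary} if it is a linear image of the uniform law on a finite-dimensional symmetric convex body. A convolution of elementary measures is elementary. The next theorem is the core of the paper.

\begin{theorem}\label{th:geom}
Let $\F\subset B$ be nonempty, $0<\varepsilon\leqslant1$ and $M\geqslant1$. Let $L=C\log^C(eM/\varepsilon)$, with $C$ large enough.
\begin{enumerate}
\item If $D_\F(\varepsilon)\leqslant M$, then some elementary measure $(L\varepsilon,LM)$-covers $\F$.
\item If some log-concave measure $(\varepsilon,M)$-covers $\F$, then $D_\F(L\varepsilon)\leqslant M$.
\end{enumerate}
\end{theorem}

Its two parts rest on the two following lemmas, respectively.

\begin{lemma}\label{lem:build}
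Let $S\subset\Ls$ be a symmetric compact convex set of dimension at most $2^J$. Consider positive numbers $\varepsilon_0,\dots,\varepsilon_J$ and $u_0,\dots,u_J$, with $u_0\geqslant v_1(S)$ and $u_j\geqslant v_{2^{j-1}}(S)$ for $j\geqslant1$. Then some elementary measure $(\varepsilon,M)$-covers $S$, where
\[
\varepsilon^2=C\sum_{j=0}^J\varepsilon_j^2,\qquad M=1+\sum_{j=0}^J2^j\log\Big(1+\frac{u_j}{\varepsilon_j}\Big).
\]
\end{lemma}

For a centered measure $\mu$ with bounded support, let $\Lambda(y)=\log\int e^{\langle x,y\rangle}d\mu(x)\geqslant0$ and
\[
\mathcal Z_M(\mu)=\{z;\ \langle z,y\rangle\leqslant M+\Lambda(y)\text{ for all }y\}.
\]
If $\mu$ is log-concave with covariance at most $\sigma^2I$, then (F1), applied with $y=cz/(\sigma\norme z)$, gives
\begin{equation}\label{eq:radius}
\norme z\leqslant C\sigma M\qquad\text{for }z\in\mathcal Z_M(\mu)\text{ and }M\geqslant1 .
\end{equation}

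\begin{lemma}\label{lem:cover}
Let $\mu$ be a centered log-concave measure on $\R^N$, with bounded support and covariance at most $\sigma^2I$. Let $M\geqslant1$ and $\ell=C\log^3(eNM)$, with $C$ large enough. For every $r\geqslant\ell\sigma\sqrt M$, the set $\mathcal Z_M(\mu)$ is contained in the union of at most $\exp(\ell^3\sigma^2M^2/r^2)$ balls of radius $r$.
\end{lemma}

\subsection{Prior mass and posterior risk}

\begin{lemma}\label{lem:upper}
Let $\G$ be a bounded class, $f\in\mathcal C$ with $\norme f_\infty\leqslant1$, and $M\geqslant1$. Suppose that $H_0(\G,\varepsilon)\leqslant M$, that $\Pi$ is carried by the functions at distance at most $\varepsilon$ from $\G$, and that $\Pi(B(f,\varepsilon))\geqslant e^{-M}$. Then
\begin{equation}\label{eq:risk}
r_i(\Pi,f)^2\leqslant C\Big(\varepsilon^2+\frac M{i\vee1}\Big)\qquad\text{for all }i\geqslant0 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:realize}
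If an elementary measure $(\varepsilon,M)$-covers a bounded class $\F$, with $M\geqslant1$, then some constrained Gaussian prior of finite rank satisfies \eqref{eq:risk} for all $f\in\F$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $\Pi$ be any prior and let $f\in\mathcal C$.
\begin{enumerate}
\item If $\E_f\Pi_i(A)\geqslant1/2$, then $\Pi(A)\geqslant e^{-C(ir^2+1)}\,\Pi(B(f,r))$ for all $r>0$.
\item If $\bar r_n(\Pi,f)\leqslant\varepsilon$ and $n\varepsilon^2\geqslant1$, then $\Pi(B(f,2\varepsilon))\geqslant\exp(-Cn\varepsilon^2\log n)$.
\end{enumerate}
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:build}}

We construct subspaces $V_J\supset\dots\supset V_0$ with $\dim V_j=2^j$, starting from any $V_J\supset S$. Given $V_j$, let $\xi_j$ be uniform on $S_j=P_{V_j}S$, with respect to the Lebesgue measure of the span of $S_j$. For $j\geqslant1$, let $V_{j-1}\subset V_j$ be spanned by $2^{j-1}$ leading eigenvectors of the covariance of $\xi_j$, and let $P_j$ be the projection onto $V_j\ominus V_{j-1}$. Set $P_0=P_{V_0}$.

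The vector $P_{V_{j-1}}\xi_j$ always lies in $P_{V_{j-1}}S$. By \eqref{eq:eigen}, the covariance eigenvalues of $\xi_j$ of rank at least $2^{j-1}$ are at most $Cu_j^2/2^{j-1}$. Since $\xi_j$ is centered,
\[
\E\norme{P_j\xi_j}^2\leqslant Cu_j^2 .
\]
This also holds for $j=0$, because $\norme{\xi_0}\leqslant v_1(S)$.

Take the $\xi_j$ independent, set $t_j=\varepsilon_j/u_j$, and define
\[
X=\sum_{j=0}^J(1+t_j)P_j\xi_j .
\]
The law of $X$ is elementary. Fix $\theta\in S$. By convexity, $P_{V_j}\theta+t_jS_j\subset(1+t_j)S_j$. Comparing volumes, the event that $(1+t_j)\xi_j\in P_{V_j}\theta+t_jS_j$ for all $j$ has probability at least $\prod_j(1+1/t_j)^{-2^j}$.

Given this event, the vectors $(1+t_j)\xi_j$ are independent and distributed as $P_{V_j}\theta+t_j\xi_j$. Since $\sum_jP_j\theta=\theta$, the conditional law of $X-\theta$ is the law of $\sum_jt_jP_j\xi_j$. The terms of this sum are orthogonal, so its second moment is at most $C\sum_j\varepsilon_j^2$. Markov's inequality concludes the proof.\qed

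\subsection{Proof of Lemma \ref{lem:cover}}

By scaling we take $\sigma=1$. For $1\leqslant q\leqslant M$, set $s=C_2\,q\log(eq)$ and $R=\ell\sqrt q$. The absolute constant $C_2$ is fixed in Step 3, and the constant in $\ell$ is chosen afterwards. We claim that
\begin{equation}\label{eq:claim}
\mathcal Z_q(\mu)\text{ contains at most }e^s\text{ points with mutual distances larger than }R .
\end{equation}

Let us first deduce the lemma. Take $q=(\ell M/r)^2\leqslant M$. If $q<1$, one ball suffices by \eqref{eq:radius}. Otherwise, $\Lambda\geqslant0$ implies $(q/M)\mathcal Z_M(\mu)\subset\mathcal Z_q(\mu)$. By \eqref{eq:claim}, $\mathcal Z_M(\mu)$ is then covered by at most $e^s\leqslant e^{\ell q}$ balls of radius $MR/q=r$, as required.

\medskip\noindent\emph{Step 1: reduction.}
Suppose that $z_1,\dots,z_J$ contradict \eqref{eq:claim}, with $J=\lfloor e^s\rfloor+1$. They belong to the support of $\mu$, which is convex and has $0$ in its relative interior. After multiplying them by a number slightly smaller than one, we may assume that they lie in this relative interior. Define
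\[
\norme x_*=\max_{i\neq j}\frac{|\langle x,z_i-z_j\rangle|}{\norme{z_i-z_j}},\qquad
\Gamma=\big\{b\in\R^N;\ \mu(x:\norme{x-b}_*\leqslant R/2)\geqslant e^{-s}\big\}.
\]
Then $\norme\cdot_*\leqslant\norme\cdot$, $\E\norme G_*\leqslant C\sqrt s$ and $\norme{z_i-z_j}_*>R$ for $i\ne j$. The set $\Gamma$ is closed, and it is convex by log-concavity. The $\norme\cdot_*$-balls of radius $R/2$ around the $z_i$ are disjoint and $Je^{-s}>1$, so some $z=z_i$ is not in $\Gamma$. We show that this is impossible.

Since $z$ is in the relative interior of the support, it is the mean of a measure $d\nu=e^{\langle x,y\rangle-\Lambda(y)}d\mu$. This measure is log-concave, and $K(\nu,\mu)=\langle z,y\rangle-\Lambda(y)\leqslant q$. Let $Y$ have law $\nu$.

\medskip\noindent\emph{Step 2: the covariance of $\nu$ has at most $q$ large eigenvalues.}
Let $E$ be spanned by the eigenvectors of this covariance with eigenvalue larger than a constant $C_1$. Let $k=\dim E$ and suppose that $k\geqslant1$. The projections of $\mu$ and $\nu$ onto $E$ have log-concave densities $\varphi$ and $\psi$. Let $\mathcal S=-\int\psi\log\psi$. By (F2),
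\[
\mathcal S\geqslant-\log\norme\psi_\infty\geqslant\frac k2\log C_1-Ck .
\]
Projection decreases the Kullback--Leibler divergence, so $-\int\psi\log\varphi\leqslant q+\mathcal S$. Let $I=\int\sqrt\varphi$. The inequality $K(\psi,\sqrt\varphi/I)\geqslant0$ reads $\mathcal S\leqslant-\frac12\int\psi\log\varphi+\log I$. Together, these give
\[
\mathcal S\leqslant q+2\log I .
\]
Integrating $\sqrt{\varphi(x)\varphi(x_0)}\leqslant\varphi((x+x_0)/2)$ in $x$ and optimizing in $x_0$ yields $I\leqslant2^k\norme\varphi_\infty^{-1/2}$. The covariance of $\varphi$ is at most the identity, so its entropy is at most $\frac k2\log(2\pi e)$, and hence $\norme\varphi_\infty\geqslant(2\pi e)^{-k/2}$. Therefore $\mathcal S\leqslant q+Ck$. For a large absolute constant $C_1$, the two bounds on $\mathcal S$ give $k\leqslant q$.

\medskip\noindent\emph{Step 3: discretization of $E$.}
Write $Y-z=U+U'$ with $U\in E$ and $U'\perp E$. Both vectors are centered and log-concave, and the covariance of $U'$ is at most $C_1$ times the identity. By (F3),
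\[
\E\norme{U'}_*\leqslant C\log^2(eN)\sqrt s\leqslant R/80,
\]
if the constant in $\ell$ is large enough. For a unit vector $u$, the entropy inequality and (F1) give
\[
c\,\E|\langle Y,u\rangle|\leqslant K(\nu,\mu)+\log\int e^{c|\langle x,u\rangle|}d\mu(x)\leqslant q+\log2 .
\]
By (F1) again, $\langle Y,u\rangle$ has variance at most $Cq^2$, and so $\E\norme U^2\leqslant Cq^3$. Moreover, $\E(\log\frac{d\nu}{d\mu}(Y))_+\leqslant q+1$. By Markov's inequality, the event
\[
\Omega=\Big\{\norme{U'}_*\leqslant R/4,\quad\norme U\leqslant Cq^{3/2},\quad\frac{d\nu}{d\mu}(Y)\leqslant e^{20(q+1)}\Big\}
\]
has probability at least $17/20$.

Partition the ball of radius $Cq^{3/2}$ of $E$ into $J'\leqslant(Cq^{3/2})^q$ cells of diameter at most $1\leqslant R/4$. Call a cell $O$ heavy if $\P(\Omega,U\in O)\geqslant1/(20J')$. Then $U$ belongs to a heavy cell with probability at least $4/5$. Let $u$ be a point of a heavy cell $O$. On $\Omega\cap\{U\in O\}$ we have $\norme{Y-z-u}_*\leqslant R/2$. Consequently,
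\[
\mu(x:\norme{x-z-u}_*\leqslant R/2)\geqslant\frac{e^{-20(q+1)}}{20J'}\geqslant e^{-s}
\]
for a large absolute constant $C_2$. This proves that $\P(z+U\in\Gamma)\geqslant4/5$.

\medskip\noindent\emph{Step 4: conclusion.}
Since $z\notin\Gamma$, there is a vector $y'$ such that $\langle b-z,y'\rangle<0$ for all $b\in\Gamma$. Step 3 then gives $\P(\langle U,y'\rangle\geqslant0)\leqslant1/5<1/e$, which contradicts (F1).\qed

\subsection{Proof of Theorem \ref{th:geom}}

\noindent\emph{Part 1.} In this part, $L$ denotes quantities of the form $C\log^C(eM/\varepsilon)$ that may change from line to line. The assumption implies that
\begin{equation}\label{eq:hyp}
H_k(\F,\delta)\leqslant\frac{M^2\varepsilon^2}{k\delta^2}\qquad\text{for }k>M\text{ and }\delta\geqslant\varepsilon .
\end{equation}
Let $j_0\leqslant j_1$ be the smallest integers with $2^{j_0}>M$ and $2^{j_1}\geqslant2M^2$. Let $\delta_i=2^i\varepsilon$ for $0\leqslant i\leqslant i_1$, where $i_1$ is the smallest integer with $\delta_{i_1}\geqslant1$. For $j_0\leqslant j\leqslant j_1$ and $0\leqslant i\leqslant i_1$, \eqref{eq:hyp} provides a subspace $E_{j,i}$ and a finite set $T_{j,i}$ such that
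\[
\F\subset E_{j,i}+T_{j,i}+\delta_iB,\qquad\dim E_{j,i}\leqslant2^j,\qquad\log|T_{j,i}|\leqslant\frac{M^2\varepsilon^2}{2^j\delta_i^2}.
\]
In particular, $T_{j_1,0}$ is a single point. Let $E_j$ be the sum of the spaces $E_{j',i}$ over $j'\leqslant j$ and all $i$; for $j=j_1$ we also add the span of that point. These spaces increase with $j$, they satisfy $\dim E_j\leqslant L2^j$, and $\F\subset E_{j_1}+\varepsilon B$.

Fix $j>j_0$ and let $P_j$ be the projection onto $E_j\ominus E_{j-1}$. It vanishes on every $E_{j-1,i}$. Thus for $f\in\F$ and $i<i_1$ we can choose $\pi_i(f)\in P_jT_{j-1,i}$ within $\delta_i$ of $P_jf$. Set $\pi_{i_1}(f)=0$ and
\[
g_j(f)=\pi_0(f)=\sum_{i<i_1}\big(\pi_i(f)-\pi_{i+1}(f)\big),\qquad\text{so that}\quad\norme{g_j(f)-P_jf}\leqslant\varepsilon .
\]
As $f$ varies, the $i$th increment has norm at most $3\delta_i$ and takes at most $\exp(4M^2\varepsilon^22^{-j}\delta_i^{-2})$ values. The expected maximum of $N$ centered Gaussian variables with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log N}$. Hence the symmetric polytope
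\[
S_j=\operatorname{conv}\{g_j(f)-g_j(f');\ f,f'\in\F\}
\]
satisfies $\omega(S_j)\leqslant\omega_j:=LM\varepsilon2^{-j/2}$, and it has dimension at most $L2^j$.

Apply Lemma \ref{lem:build} to $S_j$, with $2^J\leqslant L2^j$, with $\varepsilon_l=\varepsilon$, and with $u_l=C\omega_j2^{-l/2}$, as allowed by (F4). Since
\[
\sum_{l\leqslant J}2^l\,\frac{u_l}\varepsilon\leqslant C\,2^{J/2}\,\frac{\omega_j}\varepsilon\leqslant LM,
\]
we obtain an elementary measure $\mu_j$ that $(L\varepsilon,LM)$-covers $S_j$.

Fix $f_*\in\F$ and let $S_{j_0}=3B\cap(E_{j_0}+\R f_*)$, which has dimension at most $LM$. Lemma \ref{lem:build}, with $\varepsilon_l=\varepsilon$ and $u_l=3$, gives an elementary measure $\mu_{j_0}$ that $(L\varepsilon,LM)$-covers it. Every $f\in\F$ is within $L\varepsilon$ of the point
\[
f_*+P_{E_{j_0}}(f-f_*)+\sum_{j>j_0}\big(g_j(f)-g_j(f_*)\big)\ \in\ S_{j_0}+\dots+S_{j_1}.
\]
There are at most $L$ indices $j$, so $\mu_{j_0}*\dots*\mu_{j_1}$ has the required property.

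\medskip\noindent\emph{Part 2.} Let $\mu$ be the given measure. Conditioning it on $2B$ can only increase the masses of the balls $B(f,\varepsilon)$, $f\in\F$, so we may assume that its support is bounded. Let $b$ be its mean and let $\mu^\circ$ be its centered translate. Let $\lambda_k$ and $E_k$ be as in \eqref{eq:eigen}. Since some ball of radius $\varepsilon$ has mass at least $e^{-M}$,
\begin{equation}\label{eq:decay}
\lambda_k\leqslant C\varepsilon^2/k\qquad\text{for }k\geqslant M .
\end{equation}
For $f\in\F$, let $z_f$ be the mean of $\mu$ conditioned on $B(f,\varepsilon)$. Then $\norme{z_f-f}\leqslant\varepsilon$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\langle z_f-b,y\rangle\leqslant M+\log\int e^{\langle x,y\rangle}d\mu^\circ(x)\qquad\text{for all }y .
\end{equation}
Hence, for every orthogonal projection $P$, the point $P(z_f-b)$ belongs to $\mathcal Z_M(P\mu^\circ)$, where $P\mu^\circ$ is the image measure.

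Let $N=\lceil CM^2\rceil$, with $C$ large. By \eqref{eq:radius} and \eqref{eq:decay}, the projection of $z_f-b$ onto $E_N^\perp$ has norm at most $\varepsilon$. In particular, $H_k(\F,\delta)=0$ for $k\geqslant N$ and $\delta\geqslant2\varepsilon$.

Now let $M\leqslant k<N$ and let $P$ be the projection onto $E_N\ominus E_k$. Then
\[
\F\subset b+E_k+\mathcal Z_M(P\mu^\circ)+2\varepsilon B .
\]
The measure $P\mu^\circ$ lives in dimension at most $N$ and has covariance at most $\sigma^2I$, with $\sigma^2=C\varepsilon^2/k$. Note that $\sigma\sqrt M\leqslant C\varepsilon$. For $\delta\geqslant C\ell\varepsilon$, Lemma \ref{lem:cover} therefore applies with $r=\delta/2$ and gives
\[
H_k(\F,\delta)\leqslant C\ell^3\,\frac{M^2\varepsilon^2}{k\delta^2}.
\]
If $L\geqslant C\ell^{3/2}$, it follows that $\frac{\delta}{L\varepsilon}\sqrt{kH_k(\F,\delta)}\leqslant M$ for all $k\geqslant M$ and $\delta\geqslant L\varepsilon$. The terms of $D_\F(L\varepsilon)$ with $k<M$ are smaller than $M$ as well.\qed

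\subsection{Proofs of Lemmas \ref{lem:upper}, \ref{lem:realize} and \ref{lem:lower}}

Let $\mathcal L_i(w)$ be the likelihood ratio of $w$ to $f$ for $i$ observations, and let $I_i=\int\mathcal L_i\,d\Pi$. Suppose that $\Pi(B(f,r))>0$, and let $\Pi'$ be the prior conditioned on this ball. By Jensen's inequality, $\log I_i\geqslant\log\Pi(B(f,r))+\int\log\mathcal L_i\,d\Pi'$. By \eqref{eq:M1}, the last integral has absolute mean and variance at most $Cir^2$. Thus
\begin{equation}\label{eq:evidence}
\E_f\big(\log\Pi(B(f,r))-\log I_i\big)_+\leqslant C(ir^2+1).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
The case $i=0$ is clear, so let $i\geqslant1$. By \eqref{eq:M1}, the prior is carried by at most $e^M$ sets of Hellinger diameter at most $C\varepsilon$. For any density $p$, there is a test of $p_f$ against the Hellinger ball of radius $h(p_f,p)/2$ around $p$ whose two errors are at most $\exp(-cih^2(p_f,p))$ \cite[Appendix D]{GV}.

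Let $u\geqslant u_0:=C(\varepsilon^2+M/i)$, with $C$ large. Taking the maximum of at most $e^M$ such tests, we obtain a test of $p_f$ against the functions $w$ of these sets with $h^2(p_w,p_f)>u$, with both errors at most $e^{-ciu}$. By Bayes' formula,
\[
\E_f\Pi_i\big(h^2(p_w,p_f)>u\big)\leqslant e^{-ciu}+e^{-ciu/2}+\P_f\big(-\log I_i>ciu/2\big).
\]
We integrate over $u\geqslant u_0$ and use \eqref{eq:evidence} with $r=\varepsilon$. This gives $\E_f\int h^2(p_w,p_f)\,d\Pi_i(w)\leqslant Cu_0$. Finally, comparing $w$ with a nearby element of $\G$, \eqref{eq:M1} and \eqref{eq:M2} show that $\norme{w-f}\leqslant C(h(p_w,p_f)+\varepsilon)$ for $\Pi$-almost every $w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:realize}]
The elementary measure is the law of $\sum_{j\leqslant N}\xi_j\psi_j$, with $\psi_j\in\Ls$ and $\xi$ uniform on a symmetric convex body $S\subset\R^N$. Since $S$ is bounded, we can replace the $\psi_j$ by linearly independent elements of $\mathcal C$ while changing the sum by at most $\varepsilon$.

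Let $W=\sum_j\zeta_j\psi_j$, with $\zeta_j$ independent $\mathcal N(0,\sigma^2)$ variables. Condition $W$ on the compact symmetric convex set $\{\sum_jx_j\psi_j;\ x\in S\}$, which amounts to conditioning on $\zeta\in S$. For large $\sigma$, the conditional density of $\zeta$ is at least half the uniform density. The resulting law thus $(2\varepsilon,2M)$-covers $\F$.

This law is symmetric and log-concave, so it also $(2\varepsilon,2M)$-covers the bounded class $\G=\operatorname{conv}(\F\cup-\F)$. Counting disjoint balls gives $H_0(\G,4\varepsilon)\leqslant2M$. We condition further on the closed symmetric convex set of functions at distance at most $2\varepsilon$ from $\G$, which contains all the balls $B(f,2\varepsilon)$, $f\in\F$. Lemma \ref{lem:upper} then applies with $4\varepsilon$ and $2M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
By \eqref{eq:evidence} and Markov's inequality, $I_i\geqslant e^{-C(ir^2+1)}\Pi(B(f,r))$ with probability at least $3/4$. Since $\E_f\int_A\mathcal L_i\,d\Pi=\Pi(A)$, we get
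\[
\frac12\leqslant\E_f\Pi_i(A)\leqslant\frac14+e^{C(ir^2+1)}\frac{\Pi(A)}{\Pi(B(f,r))},
\]
which proves the first part.

For the second part, let $0\leqslant l\leqslant l_1=\lceil\log_2n\rceil$. There are at least $n2^{-l}$ integers $i$ in $[0,n2^{-l})$, and the corresponding $r_i(\Pi,f)^2$ sum to at most $n\varepsilon^2$. One of them, say $i_l$, therefore has $r_{i_l}(\Pi,f)^2\leqslant2^l\varepsilon^2$. With $B_l=B(f,2^{1+l/2}\varepsilon)$, this gives $\E_f\Pi_{i_l}(B_l)\geqslant3/4$. By the first part, $\Pi(B_l)\geqslant e^{-Cn\varepsilon^2}\Pi(B_{l+1})$. Since $i_{l_1}=0$, we also have $\Pi(B_{l_1})\geqslant3/4$. It remains to multiply these inequalities.
\end{proof}

\subsection{Proofs of Theorem \ref{th:main} and Proposition \ref{prop:gauss}}

\begin{proof}[Proof of Theorem \ref{th:main}]
For Part 1, let $\varepsilon=1\wedge2\rho_n(\F)$ and $M=n\varepsilon^2$, so that $D_\F(\varepsilon)\leqslant M$ and $\log(eM/\varepsilon)\leqslant C\log n$. The first part of Theorem \ref{th:geom} and Lemma \ref{lem:realize} provide a constrained Gaussian prior with $r_i(\Pi,\F)^2\leqslant CL^2\varepsilon^2(1+n/(i\vee1))$ for all $i$. We take $i=n$, or average over $i<n$.

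For Part 2, let $\varepsilon=\bar r_n(\Pi,\F)\vee n^{-1/2}$. We may assume $\varepsilon\leqslant1/2$, because $\rho_n\leqslant1$. By Lemma \ref{lem:lower}, $\Pi$ $(2\varepsilon,Cn\varepsilon^2\log n)$-covers $\F$. The second part of Theorem \ref{th:geom} gives $D_\F(L_n\varepsilon)\leqslant Cn\varepsilon^2\log n\leqslant n(L_n\varepsilon)^2$. Hence $\rho_n(\F)\leqslant L_n\varepsilon$.

For Part 3, we may assume $\varepsilon\leqslant1$. For $f\in\F'$, the function $\phi_f(r)=-\log\Pi(B(f,r))$ is convex by log-concavity, and it is finite at $\varepsilon$. Lemma \ref{lem:lower} gives $\phi_f(\varepsilon)-\phi_f(2\varepsilon)\leqslant Cn\varepsilon^2$. By convexity,
\[
\phi_f(\varepsilon)-\phi_f(3\Delta)\leqslant Cn\varepsilon\Delta .
\]
Fix $f_*\in\F'$. For all $f\in\F'$ we have $B(f,\varepsilon)\subset B(f_*,2\Delta)\subset B(f,3\Delta)$. So the prior conditioned on $B(f_*,2\Delta)$ is a log-concave measure that $(\varepsilon,Cn\varepsilon\Delta)$-covers $\F'$, and Theorem \ref{th:geom} applies again.
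\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
By Lemma \ref{lem:lower}, the prior $(2\varepsilon,M)$-covers $\F$ with $M=Cn\varepsilon^2\log n$. Let $k=\lceil M\rceil$. Inequalities \eqref{eq:decay} and \eqref{eq:jensen} hold for the Gaussian measure itself, with balls of radius $2\varepsilon$. For $y\perp E_k$, the right-hand side of \eqref{eq:jensen} is at most $M+\lambda_k\norme y^2/2$. The projection of $z_f-b$ onto $E_k^\perp$ therefore has norm at most $\sqrt{2M\lambda_k}\leqslant C\varepsilon$, and $\F\subset b+E_k+C\varepsilon B$.
\end{proof}

\subsection{Proof of Theorem \ref{th:convex}}

Let $\alpha=1/a>1$. Choose $m=2^{j_0}$ within a factor two of $n^{a/(2+a)}$, and set $\varepsilon=m^{-\alpha}$, so that $m/n\leqslant C\varepsilon^2$.

Since $\F$ is convex, the set $\G=\operatorname{conv}(\F\cup-\F)$ consists of the functions $\lambda f-(1-\lambda)f'$ with $f,f'\in\F$ and $\lambda\in[0,1]$. Hence $H_0(\G,\delta)\leqslant C\delta^{-a}$. Let $S\subset\G$ be the symmetric convex hull of a finite $\varepsilon$-net of $\F$ contained in $\F$. For each $k$, the set $S$ is covered by at most $e^k$ balls of radius $Ck^{-\alpha}$, so that $v_k(S)\leqslant Ck^{-\alpha}$.

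Apply Lemma \ref{lem:build} with $u_j=C2^{-j\alpha}$ and $\varepsilon_j=\varepsilon2^{-\eta|j-j_0|}$, where $\eta=(\alpha-1)/2$. Then $\sum_j\varepsilon_j^2\leqslant C\varepsilon^2$ and
\[
\sum_j2^j\log\Big(1+\frac{u_j}{\varepsilon_j}\Big)\leqslant C\sum_{j\leqslant j_0}2^j(1+j_0-j)+Cm\sum_{j>j_0}2^{-\eta(j-j_0)}\leqslant Cm .
\]
These bounds do not depend on the dimension of $S$. So an elementary measure $(C\varepsilon,Cm)$-covers $\F$, and Lemma \ref{lem:realize} concludes the proof.\qed

\subsection{Proof of Theorem \ref{th:index}}

\noindent\emph{Upper bound on $D_{\mathcal M}$.} Covering separately the matrices $A$ and the H\"older ball gives $H_0(\mathcal M,\delta)\leqslant C\delta^{-t/\beta}$. The class is bounded in the H\"older space of order $\beta$ on $[-1,1]^d$, so spline approximation gives $H_k(\mathcal M,\delta)=0$ for $k\geqslant C\delta^{-d/\beta}$. Therefore, for $\varepsilon\leqslant1$,
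\begin{equation}\label{eq:Dup}
D_{\mathcal M}(\varepsilon)\leqslant C\sup_{\varepsilon\leqslant\delta\leqslant1}\min\big\{\delta^{-d/\beta},\ \varepsilon^{-1}\delta^{1-(d+t)/(2\beta)}\big\}=C\varepsilon^{-p}.
\end{equation}
The supremum is attained at $\delta=\varepsilon$ if $\beta\leqslant(d+t)/2$, and at $\delta=\varepsilon^{2\beta/(2\beta+d-t)}$ otherwise.

\medskip\noindent\emph{Lower bound on $H_k$.} We show that, for every large integer $J$, there is a subclass $\mathcal M_J$ of diameter at most $CJ^{-\beta}$ such that
\begin{equation}\label{eq:Hlow}
H_k(\mathcal M_J,\delta_J)\geqslant cJ^t\quad\text{for }k\leqslant J^d/2,\qquad\text{where }\delta_J=cJ^{-\beta}/\sqrt{\log J}.
\end{equation}
For $j\in\{J+1,\dots,2J\}^t$ and $v\in\{1/J,2/J,\dots,1\}^{d-t}$, let $\xi_{j,v}=b\,(j,j_1v)\in\R^d$, where $b$ is a large constant. The points $0$ and $\pm\xi_{j,v}$ are $b$-separated.

Fix a smooth probability density $\chi$ supported in the cube. Its Fourier transform decays faster than any power. For $b$ large, the Gram matrix in $L^2(\chi)$ of the complex exponentials with these frequencies thus has unit diagonal and absolute off-diagonal row sums at most $1/2$. Project onto their span in $L^2(\chi)$, and take twice the real parts of the coefficients at the frequencies $\xi_{j,v}$. This defines a linear map $T:L^2(Q)\to\R^{J^d}$ of norm at most $C$. It vanishes on constants and sends $\cos\langle\xi_{j,v},\cdot\rangle$ to the basis vector $e_{j,v}$.

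Let $s=J^t$. For $\eta\in\{-1,1\}^s$, define
\begin{gather*}
g_\eta(y)=\theta\sum_j\eta_j\cos(2db\langle j,y\rangle),\\
A_vx=\frac1{2d}\Big(x_1+\sum_{l\leqslant d-t}v_lx_{t+l},\ x_2,\dots,x_t\Big).
\end{gather*}
The rows of $A_v$ have $\ell^1$ norm at most $1/2$, and $g_\eta(A_vx)=\theta\sum_j\eta_j\cos\langle\xi_{j,v},x\rangle$. By the Salem--Zygmund inequality, at least half of the sign vectors satisfy $\norme{g_\eta}_\infty\leqslant C\theta\sqrt{s\log J}$. By Bernstein's inequality, their H\"older norms are at most $CJ^\beta\theta\sqrt{s\log J}$. We take $\theta=cJ^{-\beta}/\sqrt{s\log J}$, and we let $\mathcal M_J\subset\mathcal M$ consist of the functions $g_\eta\circ A_v$ for these $\eta$ and all $v$, centered in density estimation.

Let $E\subset\R^{J^d}$ have dimension at most $J^d/2$, and let $P=P_{E^\perp}$. Since $P$ has trace at least $J^d/2$, some $v$ satisfies $\sum_j\norme{Pe_{j,v}}^2\geqslant s/2$. Put $Y_\eta=\sum_j\eta_jPe_{j,v}$. For independent uniform sign vectors $\eta,\eta'$, we have $\E\norme{Y_\eta-Y_{\eta'}}^2\geqslant s$. This squared norm is a quadratic form in $\eta-\eta'$, whose matrix has size $s$ and operator norm at most one. The Hanson--Wright inequality \cite{RV} gives
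\[
\P\big(\norme{Y_\eta-Y_{\eta'}}^2\leqslant s/4\big)\leqslant2e^{-cs}.
\]
Any ball of radius $\sqrt s/4$ thus contains $Y_\eta$ with probability at most $\sqrt2e^{-cs/2}$. Hence, after decreasing $c$, covering $T\mathcal M_J$ modulo $E$ requires at least $e^{cs}$ balls of radius $\theta\sqrt s/4$. Since $T$ is linear and bounded, this proves \eqref{eq:Hlow}.

\medskip\noindent\emph{Parts 1 and 2.} Part 1 follows from \eqref{eq:Hlow} and Proposition \ref{prop:gauss}. Next, \eqref{eq:Hlow} gives
\[
D_{\mathcal M}(\varepsilon)\geqslant D_{\mathcal M_J}(\varepsilon)\geqslant c\min\big\{J^d,\ \varepsilon^{-1}\delta_JJ^{(d+t)/2}\big\}\qquad\text{whenever }\delta_J\geqslant\varepsilon .
\]
After optimization in $J$, this matches \eqref{eq:Dup} up to logarithms. So $\rho_n(\mathcal M)$ equals $n^{-1/(2+p)}$ up to logarithms. Theorem \ref{th:main} gives the claim on $\bar r_n$ and the upper bound on $r_n$.

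Now let $\Pi$ be log-concave and $\varepsilon=2r_n(\Pi,\mathcal M)\vee n^{-1/2}$. We may assume that $L_n\varepsilon$ is small. Take the largest $J$ with $\delta_J\geqslant L_n\varepsilon$. Part 3 of Theorem \ref{th:main}, applied to $\mathcal M_J$, gives $J^{(d+t)/2}\leqslant Cn\varepsilon J^{-\beta}$. Up to logarithms, this reads $\varepsilon^{-(d+t)/(2\beta)}\leqslant n\varepsilon^2$, which is the required lower bound on $r_n$.

\medskip\noindent\emph{Part 3.} Let $Z_1(x)=\mathbf Ax$, where $\mathbf A$ is a standard Gaussian $t\times d$ matrix, conditioned on $Z_1$ taking its values in $[-1,1]^t$. Let $J=\lceil n^{1/(2\beta+t)}\rceil$. Let $Z_2$ be a tensor-product B-spline series on $[-1,1]^t$, of fixed order larger than $\beta+1$, with mesh $1/J$ and independent standard Gaussian coefficients. We condition it on $\norme{Z_2}_\infty\leqslant1/2$ and $\norme{\partial Z_2/\partial y_l}_\infty\leqslant K_0$ for all $l$. The prior is the law of $Z_2\circ Z_1$. In density estimation we subtract the mean, which does not change the density.

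Let $f=g\circ A$. The standard spline quasi-interpolant of $g$ has bounded coefficients, uniform error at most $CJ^{-\beta}$, and first derivatives bounded by $K_0-1$ if the constant $K_0$ is large. Suppose that the coefficients of $Z_2$ and the entries of $\mathbf A$ are within $cJ^{-\beta}$ of those of this spline and of $A$. Since $\beta\geqslant1$, all the constraints then hold for large $n$, and $\norme{Z_2\circ Z_1-f}_\infty\leqslant CJ^{-\beta}$. This event has probability at least $\exp(-CJ^t\log n)$.

The support of the prior is a bounded class, parametrized in a Lipschitz way by at most $CJ^t$ bounded numbers. Its entropy at radius $J^{-\beta}$ is therefore at most $CJ^t\log n$. Lemma \ref{lem:upper} concludes the proof.\qed

\subsection{Proof of Proposition \ref{prop:cosine}}

Let $\mathcal A_J\subset\mathcal A$ consist of the functions $\pm J^{-\gamma}\cos(\pi jx)$ with $1\leqslant j\leqslant J$. It has diameter at most $2J^{-\gamma}$. Let $E$ have dimension at most $J/2$. By Bessel's inequality, one of these cosines keeps at least half of its squared norm after projection onto $E^\perp$. The two corresponding elements of $\mathcal A_J$ are then at distance at least $J^{-\gamma}$ modulo $E$. Hence $H_k(\mathcal A_J,J^{-\gamma}/3)\geqslant\log2$ for $k\leqslant J/2$, and $D_{\mathcal A_J}(J^{-\gamma}/3)\geqslant c\sqrt J$.

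Let $\varepsilon=2r_n(\Pi,\mathcal A)\vee n^{-1/2}$. We may assume that $L_n\varepsilon$ is small, and we take the largest $J$ with $J^{-\gamma}\geqslant3L_n\varepsilon$. Part 3 of Theorem \ref{th:main} gives $\sqrt J\leqslant Cn\varepsilon J^{-\gamma}$. Up to logarithms, this reads $\varepsilon\geqslant n^{-2\gamma/(4\gamma+1)}=n^{-(2-a)/(4-a)}$. Finally, $(2-a)/(4-a)<1/(2+a)$ if and only if $a>1$.\qed

\end{document}
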